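\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PM}{\mathcal{M}_1}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fJ}{\mathfrak{J}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\out}{\operatorname{out}}

\title{On Continuous Operators with Optimal Rates\\ and a Stable Bootstrap}
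\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-in estimators of weakly continuous operators are qualitatively robust, and so are their bootstrap approximations. We prove that using only such estimators costs nothing in rate. If a continuous parameter of a compact atomless model can be estimated by some method at a rate $r_n$, parametric or slower, then it extends to a continuous operator whose plug-in estimator converges at rate $r_n$ uniformly over \emph{all} distributions. For parameters in a separable Banach function space this principle holds if and only if the space has finite cotype. Thus it is true for Hilbert and $L_p$ norms, $p<\infty$, and false for the supremum norm. For uniformly asymptotically linear estimators the operator can be chosen without loss of efficiency, and such that Efron's bootstrap is uniformly consistent and remains qualitatively robust after scaling by $\sqrt n$. Support vector machines with the pinball loss lack this last property, but an arbitrarily small modification has it.
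\end{abstract}

\section{Introduction}

The theory of qualitative robustness is built around estimators of the form $S(P_n)$, where $P_n$ is the empirical measure and $S$ is one fixed, weakly continuous operator \cite{Hampel}. Christmann, Salibi\'an-Barrera and Van Aelst \cite{CSV}, extending \cite{CR}, showed that the bootstrap of such an estimator is qualitatively robust even if $S$ takes values in an infinite-dimensional space. They applied this to support vector machines (SVMs).

Two questions decide how much this result says about statistical inference. The first is how large the class of such estimators is. An operator is not told the sample size, whereas optimal nonparametric methods are usually tuned to it. SVMs, for instance, are covered only if the regularization parameter is held fixed. If it tends to zero, as is needed to learn the true target, they are not qualitatively robust \cite{HC}. The second question concerns scale. The unscaled bootstrap distribution studied in \cite{CSV} shrinks to a point. Standard errors and confidence sets are read off from the rescaled distribution, and we shall see that this one can be unstable although $S$ is continuous.

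We answer both questions for arbitrary compact atomless models. Every rate of convergence up to $n^{-1/2}$ that some estimator attains on the model is also attained by a continuous operator, and then at every distribution, inside or outside the model. This covers density estimation, regression, inverse problems and nonlinear functionals at once. We determine exactly the function spaces in which it is true. In the regular $\sqrt n$ case we preserve the asymptotic distribution as well, and obtain a bootstrap which is stable at the scale of its own fluctuations. These are existence theorems: the operators depend on the model, and we do not claim that they are cheap to compute.

The general results are stated in Section~\ref{sec:general} and applied to SVMs in Section~\ref{sec:svm}. The proofs are collected in Section~\ref{sec:proofs}.

\section{On Optimality and Stability of Continuous Operators}\label{sec:general}

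\begin{assumption}\label{ass:gen}
Let $\cZ$ be a compact metric space and let $\PM$ be the set of Borel probability measures on $\cZ$, with the bounded Lipschitz metric $\dBL$. The model $\cP$ is a compact subset of $\PM$ whose members have no atoms. The parameter is a map $\theta:\cP\to\cW$, where $(\cW,\|\cdot\|)$ is a separable Banach function space. This means that $\cW$ is a separable Banach space of classes of measurable functions on a $\sigma$-finite measure space $\Omega$, and that every measurable $x$ with $|x|\le|y|$, $y\in\cW$, belongs to $\cW$ and satisfies $\|x\|\le\|y\|$.
\end{assumption}

We write $Qf=\int f\,dQ$, and $Q_n$ is the empirical measure of independent observations $Z_1,\dots,Z_n$ from $Q$. For a random element $X$ we put $\|X\|_q=(\Ex\|X\|^q)^{1/q}$. Estimators are Borel maps on $\cZ^n$.

By the Maurey--Pisier theorem \cite{MP}, $\cW$ has \emph{finite cotype} unless for every $k\in\N$ there is a linear map $\iota_k:\R^k\to\cW$ with
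\begin{equation}\label{eq:linfty}
\|x\|_\infty\le\|\iota_kx\|\le2\|x\|_\infty,\qquad x\in\R^k .
\end{equation}
The reader may take this as the definition. The spaces $L_p$ and $\ell_p$, $1\le p<\infty$, have finite cotype. This includes every separable Hilbert space, after the choice of a basis. The space $c_0$ does not have finite cotype.

\begin{definition}\label{def:rate}
A \textbf{rate} is a non-increasing null sequence $r_n>0$ for which $\sqrt n\,r_n$ is non-decreasing. The parameter $\theta$ is \textbf{estimable at rate} $(r_n)$ if $\sup_{\cP}\|\theta\|\le r_1$ and there are estimators $T_n$ with
\[
P^n\bigl(\|T_n-\theta(P)\|>r_n\bigr)\le10^{-3},\qquad n\in\N,\ P\in\cP .
\]
\end{definition}

Up to constant factors, $n^{-1/2}$, $n^{-\alpha}(\log n)^\beta$ with $0<\alpha<1/2$, and $(\log n)^{-\beta}$ with $\beta>0$ are rates. By Markov's inequality, a bounded parameter with minimax risk $O(r_n)$ is estimable at a multiple of $(r_n)$.

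Theorems \ref{thm:rate}, \ref{thm:cotype} and \ref{thm:stable} are our main results.

\begin{theorem}\label{thm:rate}
Let Assumption \ref{ass:gen} hold and let $\cW$ have finite cotype. If $\theta$ is continuous and estimable at rate $(r_n)$, then there is a continuous operator $S:\PM\to\cW$ with $S=\theta$ on $\cP$ and
\begin{equation}\label{eq:main}
\sup_{Q\in\PM}\|S(Q_n)-S(Q)\|_q\le C_q\,r_n,\qquad n\in\N,\ 1\le q<\infty .
\end{equation}
The constant $C_q$ depends only on $q$ and $\cW$.
\end{theorem}

The difficulty in \eqref{eq:main} is that a discrete measure plays two roles. It is a data set, from which $S$ must extract an optimal estimate. It is also a population, at which $S$ must be estimable from samples of every size. The second role is the one that matters for the bootstrap.

Without finite cotype the conclusion fails by an arbitrarily wide margin, even if continuity and the plug-in form are given up.

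\begin{theorem}\label{thm:cotype}
Suppose that $\cW$ does not have finite cotype, and let $s_n>0$ be any null sequence. Then there are $\cZ$ and $\cP$ as in Assumption \ref{ass:gen}, a continuous $\theta:\cP\to\cW$ and estimators with $\sup_{\cP}\Ex\|T_n-\theta(P)\|\le n^{-1/2}$, such that
\[
\limsup_{n\to\infty}\ s_n^{-1}\sup_{Q\in\PM}\Ex_Q\|\hat S_n-S(Q)\|=\infty
\]
for every extension $S:\PM\to\cW$ of $\theta$ and every sequence of estimators $\hat S_n$.
\end{theorem}

Let $\fL_n(S;Q)$ be the law of $S(Q_n)$, so that $\fL_n(S;Q_n)$ is its bootstrap approximation. As in \cite{CR,CSV}, the bootstrap is called \emph{qualitatively robust} at $P$ if for every $\varepsilon>0$ there are $\delta>0$ and $n_0$ such that
\begin{equation}\label{eq:qr}
\dBL(Q,P)<\delta,\ n\ge n_0\quad\Longrightarrow\quad
\dBL\bigl(\fL(\fL_n(S;Q_n)),\fL(\fL_n(S;P_n))\bigr)<\varepsilon .
\end{equation}

\begin{corollary}\label{cor:rate}
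The bootstrap of the operator in Theorem \ref{thm:rate} is qualitatively robust at every $P\in\PM$. For every data set of size $n$, the bootstrap replicate differs from the estimate by at most $C_qr_n$ in $q$th mean. If $l\ge2$ is an integer and $\sup_B|P(B)-Q(B)|\le1/l$, then for all $n$
\[
\dBL\bigl(\fL(\fL_n(S;Q_n)),\fL(\fL_n(S;P_n))\bigr)\le 4C_1r_n+8C_1r_l .
\]
\end{corollary}

\begin{remark}\label{rem:sharp}
Continuity of $\theta$ is clearly necessary in Theorem \ref{thm:rate}. Two further restrictions cannot be removed.
\begin{enumerate}
\item[(i)] If $S$ is continuous and $\sup_Q\Ex\|S(Q_n)-S(Q)\|=o(n^{-1/2})$, then $S$ is constant.
\item[(ii)] If atoms are allowed, there is a compact model with a continuous real parameter of minimax risk $O(n^{-1/2})$ for which the plug-in estimator of every extension has maximal risk at least $n^{-1/4}/2$.
\end{enumerate}
Any model becomes atomless if an independent uniform label is attached to each observation. Compactness of $\cZ$ is only a convenience in Theorem \ref{thm:rate}, because a Polish sample space is homeomorphic to a Borel subset of the Hilbert cube.
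\end{remark}

We turn to the rescaled bootstrap. Let $\cW=H$ be a separable Hilbert space, let $W_2$ be the quadratic Wasserstein distance between laws on $H$, and put
\[
\fJ_n(S;Q):=\fL\bigl(\sqrt n\,(S(Q_n)-S(Q))\bigr).
\]
We call the bootstrap \emph{qualitatively robust at scale $\sqrt n$} if \eqref{eq:qr} holds with $\fJ_n$ in place of $\fL_n$. We call a continuous operator $S$ \emph{$\sqrt n$-stable} if there is a $W_2$-continuous map $\Gamma$ from $\PM$ to the centred Gaussian laws on $H$ such that
\[
\sup_{Q\in\PM}W_2\bigl(\fJ_n(S;Q),\Gamma(Q)\bigr)\to0 .
\]
Finally, estimators $T_n$ of $\theta$ are \emph{uniformly asymptotically linear} on $\cP$ if
\[
\sqrt n\,\bigl(T_n-\theta(P)-P_n\psi_P\bigr)\to0\quad\text{in probability, uniformly in }P\in\cP,
\]
where $\psi_P:\cZ\to H$, $P\psi_P=0$, and $\sup_{\cP}P(\|\psi_P\|^2\one\{\|\psi_P\|>K\})\to0$ as $K\to\infty$.

\begin{theorem}\label{thm:stable}
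Let Assumption \ref{ass:gen} hold with $\cW=H$, and let $(T_n)$ be uniformly asymptotically linear on $\cP$. Suppose that every $T_n$ is continuous, or that $\cP$ is compact in total variation. Then there is a $\sqrt n$-stable operator $S:\PM\to H$ with $S=\theta$ on $\cP$ and
\[
\sqrt n\,\bigl(S(P_n)-T_n\bigr)\to0\quad\text{in probability, uniformly in }P\in\cP .
\]
Given any continuous extension $S_0:\PM\to H$ of $\theta$ and any $\varepsilon>0$, one can choose $S$ with $\sup_{\PM}\|S-S_0\|\le\varepsilon$.
\end{theorem}

\begin{corollary}\label{cor:stable}
The operator in Theorem \ref{thm:stable}, like every $\sqrt n$-stable operator, has the following properties.
\begin{enumerate}
\item[(i)] Its bootstrap is qualitatively robust at scale $\sqrt n$ at every $P\in\PM$.
\item[(ii)] $\sup_{Q\in\PM}\Ex\,W_2\bigl(\fJ_n(S;Q_n),\fJ_n(S;Q)\bigr)\to0$.
\item[(iii)] Let $0<\alpha<1$ and let $\hat q_n$ be the $(1-\alpha)$-quantile of the norm under $\fJ_n(S;Q_n)$. Then $\Pr(\sqrt n\|S(Q_n)-S(Q)\|\le\hat q_n)\to1-\alpha$, uniformly on compact subsets of the open set $\{Q:\Gamma(Q)\ne\delta_0\}$.
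\end{enumerate}
\end{corollary}

\begin{remark}
The papers \cite{CR,CSV,Strohriegl} assume a continuous operator and treat the unscaled bootstrap. Particular operators with good behaviour off the model are classical. Minimum distance methods \cite{Yatracos,DL} give guarantees in terms of the chosen distance, and the minimum Hellinger distance estimator \cite{Beran} is efficient in parametric models and robust in the Hellinger topology. Locally uniform expansions of M-functionals and of location and scatter functionals are obtained in \cite{BCK,Davies,DSW}; in \cite{Davies} uniform bootstrapping is an explicit aim. Conditions for uniform validity of the bootstrap of a given statistic are in \cite{RS}. For the average density, \cite{CJ} shows that several efficient estimators have an inconsistent bootstrap and gives repairs specific to that problem, one of which discards tied pairs. In contrast to these works, Theorems \ref{thm:rate} and \ref{thm:stable} construct the operator from an arbitrary estimator. They need no entropy bound, no differentiability and no bounded influence function.
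\end{remark}

\section{On Optimality and Stability of Bootstrap SVMs}\label{sec:svm}

We use the pinball loss of kernel quantile regression. It satisfies the assumptions of \cite{CSV}, but is excluded from the bootstrap consistency theorem for smooth losses in \cite{CH}.

\begin{assumption}\label{ass:svm}
Let $\cZ=\cX\times[-1,1]$ with a compact metric space $\cX$. Let $k>0$ be a continuous kernel on $\cX$, for example a Gaussian kernel, with reproducing kernel Hilbert space $H$ and feature map $\Phi(x)=k(x,\cdot)$. For $\tau\in(0,1)$ let $L(y,t)=(\one\{y<t\}-\tau)(t-y)$ and $L^\star(y,t)=L(y,t)-L(y,0)$. Let $\mathcal D$ be a set of continuous functions $p$ on $\cX\times\R$, compact in the supremum norm, such that each $p(x,\cdot)$ is a probability density vanishing outside $[-1,1]$. The model $\cP$ consists of all $P$ with an arbitrary marginal $P_X$ and a conditional density in $\mathcal D$.
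\end{assumption}

\begin{definition}
For $\lambda>0$ and $Q\in\PM$, the \textbf{SVM} $f_{Q,\lambda}$ is the minimizer over $f\in H$ of $\Ex_QL^\star(Y,f(X))+\lambda\|f\|^2$. Its \textbf{risk} is $R_\lambda(Q)=\Ex_QL^\star(Y,f_{Q,\lambda}(X))$.
\end{definition}

For fixed $\lambda$, both are continuous in $Q$, see \cite[Thm.~3.3]{HC} and \cite[Sect.~4.2]{CSV}. For $P\in\cP$ let $w_P(x)$ be the smaller of $P(Y<f_{P,\lambda}(x)\mid x)$ and $P(Y>f_{P,\lambda}(x)\mid x)$.

\begin{theorem}\label{thm:svm}
Let Assumption \ref{ass:svm} hold.
\begin{enumerate}
\item[(i)] Let $\nu$ be a finite Borel measure on $\cX$, $1\le p<\infty$, and $\cP_0\subset\cP$ compact. Suppose that for some $\lambda_n>0$, some rate $(r_n)$ and some target $\theta$, such as the conditional $\tau$-quantile function, $\sup_{\cP_0}\Ex\|f_{P_n,\lambda_n}-\theta(P)\|_{L_p(\nu)}=O(r_n)$. Then $\theta$ extends to a continuous operator $S:\PM\to L_p(\nu)$ with a qualitatively robust bootstrap and $\sup_{\PM}\Ex\|S(Q_n)-S(Q)\|_{L_p(\nu)}=O(r_n)$.
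\item[(ii)] Fix $\lambda$. The bootstrap of $Q\mapsto f_{Q,\lambda}$ is not qualitatively robust at scale $\sqrt n$ at any $P\in\cP$ with $\int w_P\,dP_X>0$.
\item[(iii)] Fix $\lambda$ and put $S_0(Q)=(f_{Q,\lambda},R_\lambda(Q))$. For every $\varepsilon>0$ there is a $\sqrt n$-stable operator $S:\PM\to H\times\R$ with $\sup_{\PM}\|S-S_0\|\le\varepsilon$, with $S=S_0$ on $\cP$, and with $\sqrt n(S(P_n)-S_0(P_n))\to0$ in probability uniformly on $\cP$.
\end{enumerate}
\end{theorem}

\section{Proofs}\label{sec:proofs}
\subsection{Proofs of the results in Section \ref{sec:general}}

The operator of Theorem \ref{thm:rate} runs the given estimator on larger and larger samples from $Q$, as in bagging \cite{Breiman}. It stops when the outputs cease to agree, as in Lepski's method \cite{Lepski}, and it interpolates between the levels in the manner of Whitney's extension theorem \cite{Whitney}. To make this a valid plug-in rule we discard repeated observations and randomize the sample size.

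Unless stated otherwise, $C$ denotes constants depending only on $q$ and $\cW$. We need two known results.

\begin{theorem}[{\cite[Sect.~1.f]{LT}}]\label{thm:concave}
A Banach function space of finite cotype is $q$-concave for all sufficiently large $q<\infty$, that is, $(\sum_i\|x_i\|^q)^{1/q}\le C\|(\sum_i|x_i|^q)^{1/q}\|$ for all finite families $(x_i)$.
\end{theorem}

Approximation by simple random elements gives, for these $q$ and every bounded random element $X$ of a finite-dimensional subspace,
\begin{equation}\label{eq:concave}
\|X\|_q\le C\,\bigl\|(\Ex|X|^q)^{1/q}\bigr\| .
\end{equation}

\begin{theorem}[\cite{Hoe48,Hoe63}]\label{thm:hoeffding}
Let $U$ be a $U$-statistic of $n$ observations with a symmetric real kernel $g$ of degree $k$. For every integer $1\le l\le n/k$, $U$ is a convex combination of means of $l$ independent copies of $g$. Moreover $\operatorname{Var}U\le\frac kn\operatorname{Var}g$ and $\operatorname{Var}\Ex[g\mid Z_1]\le\frac1k\operatorname{Var}g$.
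\end{theorem}

The variance bounds extend to $H$-valued kernels by summing over coordinates. The first statement and the Marcinkiewicz--Zygmund inequality give
\begin{equation}\label{eq:ustat}
\|U-\Ex U\|_q\le C\sqrt{k/n}\qquad\text{if }|g|\le1 .
\end{equation}

A \emph{polynomial} is a map $Q\mapsto\int g\,dQ^k$ with $g:\cZ^k\to\R$ continuous. A \emph{smooth operator} is a $C^\infty$ function of finitely many polynomials, with values in a finite-dimensional space. The first lemma, a minimax argument, lets us replace measurable rules by continuous ones.

\begin{lemma}\label{lem:minimax}
Let $\cY$ be a compact metric space and let $P\mapsto\Pi_P$ be a weakly continuous map from $\cP$ to the laws on $\cY$. Let $K$ be a finite-dimensional compact convex set, and let $\ell:\cP\times\cY\times K\to\R$ be continuous, and convex in its last argument. Put $R_F(P)=\int\ell(P,y,F(y))\,d\Pi_P(y)$. If $\sup_{\cP}R_F<a$ for some Borel map $F:\cY\to K$, then the same holds for some continuous $F$.
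\end{lemma}

\begin{proof}
For continuous $F$ we have $R_F\in C(\cP)$. The functions in $C(\cP)$ which dominate some such $R_F$ form a convex set. If the claim fails, this set is disjoint from the open convex set $\{g:\max g<a\}$. The Hahn--Banach and Riesz theorems then give a probability measure $\pi$ on $\cP$ with $\int R_F\,d\pi\ge a$ for all continuous $F$. Every Borel map into $K$ is a limit of continuous maps into $K$ in the measure $\int\Pi_P\,d\pi(P)$, by the theorems of Lusin and Tietze and projection onto $K$. As $\ell$ is uniformly continuous, $\int R_F\,d\pi\ge a$ follows for all Borel $F$, a contradiction.
\end{proof}

Let $\cK$ be the compact space of non-empty closed subsets of $\cZ$ with the Hausdorff metric. For a bounded Borel function $f$ on $\cK$ define
\[
B_mf(Q):=\frac1m\sum_{k=1}^m\int f(\{z_1,\dots,z_k\})\,dQ^k .
\]
If $f$ is continuous, then $B_mf$ is a polynomial. A general polynomial of degree $m$ can have a plug-in bias of order one as soon as $m\approx\sqrt n$. The next lemma shows that $B_mf$ behaves well up to $m\approx n$.

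\begin{lemma}\label{lem:sets}
Let $f:\cK\to[0,1]$ be Borel, $Q\in\PM$, and $K_0=20\cdot2^{10}$.
\begin{enumerate}
\item[(i)] $\|B_mf(Q_n)-B_mf(Q)\|_q\le C\sqrt{m/n}$.
\item[(ii)] If $l:=\lfloor n/m\rfloor\ge2$, then $\Pr\bigl(B_mf(Q_n)>1/5\bigr)\le\bigl(K_0\,B_mf(Q)\bigr)^{l/10}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $n\ge2m$. Draw $N$ uniformly from $\{1,\dots,m\}$, and then $N$ indices with replacement from $\{1,\dots,n\}$. Let $p_k$ be the probability of obtaining exactly $k$ distinct indices. Given this event, they form a uniformly distributed $k$-subset. Hence
\[
B_mf(Q_n)=\sum_{k=1}^mp_kU_k,\qquad B_mf(Q)=\frac1m\sum_{k=1}^m\Ex U_k,
\]
where $U_k$ is the $U$-statistic with kernel $f(\{z_1,\dots,z_k\})$. In an infinite sequence of draws, the number of distinct indices stays equal to $k$ for an expected time $n/(n-k)$. Therefore
\begin{equation}\label{eq:pk}
p_k\le\frac1m\,\frac n{n-k}\le\frac1m\Bigl(1+\frac{2m}n\Bigr)\le\frac2m,
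\qquad \sum_{k=1}^m\Bigl|p_k-\frac1m\Bigr|\le\frac{4m}n .
\end{equation}
Together with \eqref{eq:ustat} this proves (i).

For (ii) put $b=B_mf(Q)$. The cases $b=0$ and $20b\ge1$ are trivial. By \eqref{eq:pk}, $\sum_kp_k\Ex U_k\le2b$, so the $k$ with $\Ex U_k>20b$ have total weight at most $1/10$. Let $Y$ be the sum of $p_kU_k$ over the other $k$. The event in (ii) implies $Y>1/10$. Theorem \ref{thm:hoeffding} and Jensen's inequality give $\Ex x^{lY}\le(1+20bx)^l$ for $x\ge1$. With $x=1/(20b)$ we obtain $\Pr(Y>1/10)\le2^l(20b)^{l/10}$.
\end{proof}

Next we need a centre for distributions on $\cW$. Means do not converge at rate $n^{-1/2}$ in spaces such as $L_1$, so we use a pointwise trimmed mean. Fix a smooth non-decreasing $\varphi:\R\to[0,1]$ which is $0$ up to $2/5$ and $1$ from $3/5$ on. For a probability vector $\Lambda$ on a finite set $A\subset\cW$ and $\omega\in\Omega$ put
\[
c(\Lambda)(\omega):=\int_\R\bigl(\one\{u\ge0\}-\varphi(\Lambda\{t:t(\omega)\le u\})\bigr)\,du .
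\]
Equivalently,
\[
c(\Lambda)=\max_{t\in A}t-\sum_{\emptyset\ne B\subsetneq A}\varphi(\Lambda(B))\,\Bigl(\min_{t\in A\setminus B}t-\max_{t\in B}t\Bigr)_+ .
\]
Thus $c$ is a smooth function of $\Lambda$ with values in a finite-dimensional subspace of $\cW$, and it is translation equivariant. We write $\out(\Lambda;s,r)=\Lambda\{t:\|t-s\|>r\}$, and call $\Lambda$ \emph{$r$-concentrated} if $\out(\Lambda;s,2r)\le1/10$ for some $s\in\cW$.

\begin{lemma}\label{lem:centre}
Let $\cW$ have finite cotype.
\begin{enumerate}
\item[(i)] If $\out(\Lambda;s,r)\le1/5$, then $\|c(\Lambda)-s\|\le5r$.
\end{enumerate}
Now let $F$ be a Borel map from $\cK$ to the probability vectors on $A$, and put $\Lambda=B_mF(Q)$ and $\hat\Lambda=B_mF(Q_n)$.
\begin{enumerate}
\item[(ii)] If $\Lambda$ is $r$-concentrated, then $\bigl\|\min\bigl(1,\|c(\hat\Lambda)-c(\Lambda)\|/r\bigr)\bigr\|_q\le C\sqrt{m/n}$.
\item[(iii)] If it is not, then $\Pr\bigl(\out(\hat\Lambda;c(\hat\Lambda),r)\le1/40\bigr)\le C(m/n)^{q/2}$.
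\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $s=0$ and $w=\sum_{\|t\|\le r}\Lambda(t)|t|$, so that $\|w\|\le r$. For $u>5w(\omega)$ we have $\Lambda\{|t(\omega)|\ge u\}\le1/5+w(\omega)/u\le2/5$. So the integrand defining $c(\Lambda)(\omega)$ vanishes for $|u|>5w(\omega)$, and $|c(\Lambda)|\le5w$.

(ii) We may assume that $\out(\Lambda;0,2r)\le1/10$, that $q$ is large enough for \eqref{eq:concave}, and that $l=\lfloor n/m\rfloor\ge20q$. By Lemma \ref{lem:sets}(i), the event $\mathcal G=\{\out(\hat\Lambda;0,2r)\le1/5\}$ fails with probability at most $C(m/n)^{q/2}$. Let $w=\sum_{\|t\|\le2r}\Lambda(t)|t|$. Fix $\omega$, which we suppress in $w$ and $c$, and put
\[
M(u)=\Lambda\{t(\omega)\le u\},\qquad V(u)=\Lambda\{\|t\|\le2r,\ |t(\omega)|\ge u\}.
\]
Define $\hat M$ and $\hat V$ likewise from $\hat\Lambda$. Then $V(u)\le w/u$ for $u>0$, and as in (i), $\varphi(M(u))=\one\{u\ge0\}$ for $|u|>5w$. On $\mathcal G$ we also have $\varphi(\hat M(u))=\one\{u\ge0\}$ unless $\hat V(|u|)>1/5$. Hence
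\[
|c(\hat\Lambda)-c(\Lambda)|\,\one_{\mathcal G}\le C\int_{|u|\le2K_0w}|\hat M(u)-M(u)|\,du+2\int_{2K_0w}^\infty\one\{\hat V(u)>1/5\}\,du .
\]
By Minkowski's inequality and Lemma \ref{lem:sets}, the $q$th-mean norm of the right side is at most
\[
Cw\sqrt{m/n}+2\int_{2K_0w}^\infty(K_0w/u)^{l/(10q)}\,du\le Cw\bigl(\sqrt{m/n}+2^{-l/(10q)}\bigr)\le Cw\sqrt{m/n}.
\]
This holds for every $\omega$. Now apply \eqref{eq:concave} and $\|w\|\le2r$.

(iii) We may assume $n\ge2m$. As $\Lambda$ is not $r$-concentrated, $\beta:=(\Lambda\otimes\Lambda)\{\|s-t\|>2r\}$ exceeds $1/10$. Draw two independent sizes from $(p_k)$, and then a uniformly distributed pair of \emph{disjoint} index sets of these sizes. Apply $F$ to the two sets of observations, and draw $s$ and $t$ independently from the resulting probability vectors. Let $\hat\beta$ be the probability, given the data, that $\|s-t\|>2r$. It is a mixture of $U$-statistics of degree at most $2m$, and $|\Ex\hat\beta-\beta|\le8m/n$ by \eqref{eq:pk}. So $\|\hat\beta-\beta\|_q\le C\sqrt{m/n}$. Given the data, both $s$ and $t$ have law $\hat\Lambda$. The event in (iii) therefore implies $\hat\beta\le1/20$, and Markov's inequality finishes the proof.
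\end{proof}

Theorem \ref{thm:rate} is the case $J=\infty$ of the following proposition. Finite $J$ is needed for Theorem \ref{thm:stable}.

\begin{proposition}\label{prop:main}
Under the assumptions of Theorem \ref{thm:rate} there is, for each $J\in\N\cup\{\infty\}$, a continuous operator $G:\PM\to\cW$, smooth if $J<\infty$, such that for all $n$ and $q$
\[
\sup_{\PM}\|G\|\le Cr_1,\qquad\sup_{\cP}\|G-\theta\|\le Cr_12^{-J},\qquad\sup_{Q\in\PM}\|G(Q_n)-G(Q)\|_q\le Cr_n .
\]
\end{proposition}

\begin{proof}
Rescale so that $r_1=10^{-5}$. Put $\rho_j=2^{-j}$. For $j\ge1$ let $n_j$ be the least $n$ with $r_n\le r_1\rho_j$, and let $m_j=1000\,n_j$. With $e:=r_n/r_1$ we have
\begin{equation}\label{eq:scale}
\min\bigl(1,\sqrt{m_j/n}\bigr)\le C\min(1,e/\rho_j).
\end{equation}
Indeed, if $n<n_j$ then $e>\rho_j$. If $n\ge n_j$, then $\sqrt{n_j/n}\le r_n/r_{n_j}$ and $r_{n_j}\ge r_{n_j-1}/\sqrt2>r_1\rho_j/\sqrt2$.

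\emph{Step 1: the levels.} Let $A_j$ be a finite $r_1\rho_j$-net of the compact set $\theta(\cP)$. Given a set of $k$ points, order it at random, apply $T_k$, and round to the nearest point of $A_j$. The law of the outcome defines a Borel map from $\cK$ to the probability vectors on $A_j$; on infinite sets we take it constant. Apply this rule to $\{Z_1,\dots,Z_N\}$, where $Z_i\sim P\in\cP$ and $N$ is uniform on $\{1,\dots,m_j\}$. As $P$ is atomless, the randomly ordered set is a sample of size $N$ from $P$. Since $\Pr(N<n_j)\le10^{-3}$, the outcome is within $3r_1\rho_j$ of $\theta(P)$ with probability at least $1-2\cdot10^{-3}$.

Take a continuous $[0,1]$-valued function of $\|t-\theta(P)\|$ which is $0$ up to $3r_1\rho_j$ and $1$ from $10r_1\rho_j$ on. Its expectation under a probability vector is a loss as in Lemma \ref{lem:minimax}. That lemma yields a \emph{continuous} $F_j$ such that $\Lambda_j:=B_{m_j}F_j$ satisfies
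\begin{equation}\label{eq:onmodel}
\out\bigl(\Lambda_j(P);\theta(P),10^{-4}\rho_j\bigr)\le3\cdot10^{-3},\qquad P\in\cP .
\end{equation}
This also holds for $j=0$ with $\Lambda_0:=\delta_0$. The operators $c_j:=c(\Lambda_j)$ are smooth, $c_0=0$, and Lemma \ref{lem:centre}(i) gives $\|c_j-\theta\|\le5\cdot10^{-4}\rho_j$ on $\cP$.

\emph{Step 2: agreement between levels.} On a finite-dimensional subspace containing $A_j$ and the ranges of $c_{j-1}$ and $c_j$, mollification gives a smooth $\rho_j^{-1}$-Lipschitz function $d_j$ with $0\le d_j(x)-\min(1,\|x\|/\rho_j)\le10^{-4}$. Fix a smooth $h:\R\to[0,1]$ which is $0$ up to $1/80$ and $1$ from $1/40$ on. Put $\sigma_0=0$ and, for $j\ge1$,
\[
\sigma_j=\sum_{t\in A_j}\Lambda_j(t)\,d_j(t-c_j),\qquad h_j=h\bigl(\sigma_{j-1}+\sigma_j+d_j(c_j-c_{j-1})\bigr).
\]
These are smooth functions of $Q$. On $\cP$ the argument of $h$ is at most $2(3\cdot10^{-3}+7\cdot10^{-4})+16\cdot10^{-4}<1/80$, so $h_j=0$ there. At an arbitrary $Q$,
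\begin{equation}\label{eq:good}
h_j<1\ \Longrightarrow\ \|c_j-c_{j-1}\|\le\rho_j\ \text{ and }\ \out(\Lambda_i;c_i,\rho_i)\le1/40\ \text{ for }i=j-1,j .
\end{equation}

From now on a hat denotes evaluation at $Q_n$ rather than $Q$. Put $\zeta_j=\min(1,\|\hat c_j-c_j\|/\rho_j)$ and $\xi_j=|\hat h_j-h_j|$. Lemma \ref{lem:centre}(ii) and \eqref{eq:scale} give
\begin{equation}\label{eq:zeta}
\|\zeta_j\|_q\le C\min(1,e/\rho_j)\qquad\text{if $\Lambda_j$ is $\rho_j$-concentrated.}
\end{equation}
We claim that for every $Q$
\begin{equation}\label{eq:xi}
\|\xi_j\|_q\le C\min(1,e/\rho_j).
\end{equation}
Suppose first that $\Lambda_i$ is $\rho_i$-concentrated for both $i=j-1$ and $i=j$. For $i\ge1$,
\[
|\hat\sigma_i-\sigma_i|\le2\zeta_i+\Bigl|\sum_t(\hat\Lambda_i(t)-\Lambda_i(t))\,d_i(t-c_i)\Bigr| ,
\]
and $d_j(c_j-c_{j-1})$ changes by at most $C(\zeta_{j-1}+\zeta_j)$. So \eqref{eq:xi} follows from \eqref{eq:zeta} and Lemma \ref{lem:sets}(i). Otherwise $h_j=1$ by \eqref{eq:good}, and $\Pr(\hat h_j<1)\le C(m_j/n)^{q/2}$ by \eqref{eq:good} and Lemma \ref{lem:centre}(iii). This proves \eqref{eq:xi}.

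\emph{Step 3: the operator.} Fix a smooth $\chi:\R\to[0,1]$ which is $1$ up to $1/2$ and $0$ from $1$ on. Define
\[
\delta^2=\sum_{j=1}^J\rho_j^2h_j^4,\qquad\gamma(u)=\sum_{j=1}^J\chi(u/\rho_j)\,(c_j-c_{j-1}),\qquad G=\gamma(\delta).
\]
The number $\delta\ge0$ serves as a distance from $Q$ to the model. Let $I=\{1\le j\le J:\rho_j>\delta\}$. For $j\in I$ we have $h_j<1$, so \eqref{eq:good} and \eqref{eq:zeta} apply. For $u\ge\delta$ only indices in $I$ contribute to $\gamma(u)$, and the $j$th term varies only on $(\rho_j/2,\rho_j)$. Hence $\gamma$ is $C$-Lipschitz on $[\delta,\infty)$.

The $j$th term of $G$ is continuous in $Q$ and has norm at most $\rho_j$. So $G$ is continuous and $\|G\|\le1$. If $J<\infty$, then $G$ is smooth, because $\chi(\delta/\rho_j)$ is a smooth function of $\delta^2$. On $\cP$ we have $\delta=0$, so $G=c_J$ if $J<\infty$ and $G=\theta$ if $J=\infty$.

\emph{Step 4: fluctuation of $\delta$.} We have $|\hat h_j^4-h_j^4|\le C(h_j^3\xi_j+\xi_j^4)$ and $h_j\le\min(1,\delta/\rho_j)^{1/2}$. Thus \eqref{eq:xi}, with exponents $q$ and $4q$, gives
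\[
\|\hat\delta^2-\delta^2\|_q\le Ce\sum_j\rho_j\min(1,\delta/\rho_j)^{3/2}+C\sum_j\rho_j^2\min(1,e/\rho_j)^4\le C(e\delta+e^2).
\]
Both sums decay geometrically on either side of their largest term; this is the purpose of the fourth power in $\delta^2$. Use $|\hat\delta-\delta|\le|\hat\delta^2-\delta^2|/\delta$ if $\delta\ge e$, and $|\hat\delta-\delta|\le|\hat\delta^2-\delta^2|^{1/2}$ otherwise. In both cases $\|\hat\delta-\delta\|_q\le Ce$.

\emph{Step 5: fluctuation of $G$.} Let $v=\max\{\rho_j:j\in I,\ \zeta_j=1\}$, with $v=0$ if there is no such $j$. By \eqref{eq:zeta},
\[
\Ex v^q\le\sum_{j\in I}\rho_j^q\,\Ex\zeta_j^{2q}\le Ce^q .
\]
Put $u=\max(\delta,\hat\delta,v,e)$. Then $\|u-\delta\|_q+\|u-\hat\delta\|_q\le Ce$. By the Lipschitz property of $\gamma$ and $\hat\gamma$, it remains to bound $\hat\gamma(u)-\gamma(u)$.

If $u\ge\rho_1$, this difference is zero. Otherwise let $k\le J$ be the largest index with $\rho_k>u$. Then $k\in I$, and the sum defining $\gamma(u)$ telescopes to
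\[
\gamma(u)=(1-\chi(u/\rho_k))\,c_{k-1}+\chi(u/\rho_k)\,c_k .
\]
The same holds for $\hat\gamma(u)$. As $\rho_k>v$, we have $\zeta_{k-1},\zeta_k<1$, whence
\[
\|\hat\gamma(u)-\gamma(u)\|\le\rho_{k-1}\zeta_{k-1}+\rho_k\zeta_k .
\]
The set $I_0=\{j\in I:\rho_j\le4\delta\text{ or }j=J\}$ is deterministic and has at most three elements. If $k\notin I_0$, then $u\ge\rho_k/2>2\delta$, and the last bound is at most $3\rho_k\le12(u-\delta)$. In all cases, therefore,
\[
\|\hat\gamma(u)-\gamma(u)\|\le12(u-\delta)+\sum_{j\in I_0}(\rho_{j-1}\zeta_{j-1}+\rho_j\zeta_j).
\]
By \eqref{eq:zeta} the right side is at most $Ce$ in $q$th mean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cotype}]
The obstruction is a stationary Markov chain with linear drift. The use of such chains in extension problems goes back to \cite{Ball}.

For each $i\in\N$ we build a finite block of the sample space, suppressing $i$ in the notation. Choose $l\ge i^2$ with $s_l\le i^{-2}$. Put $a=(2l)^{-1/2}$ and $N=\lceil1/(ia)\rceil$, so that $1/i\le aN\le2/i$. Choose $m\ge i$ with $s_m\le a/i$. The dimension $k$ is chosen below. The block is the disjoint union of $\{0,\dots,N+1\}^k$ and a set of symbols $x^\sharp$, $x\in\{0,\dots,N\}^k$. For such $x$ let $Q_x$ be uniform on $x+\{0,1\}^k$, and put
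\[
P_x=(1-a^2)Q_x+a^2\delta_{x^\sharp},\qquad\theta(P_x)=a\,\iota_kx,
\]
with $\iota_k$ from \eqref{eq:linfty}. Let $\cZ$ be the product of $[0,1]$ with the one-point compactification of the disjoint union of all blocks. All measures are tacitly multiplied by the uniform law on $[0,1]$. Let $\cP$ consist of all $P_x$ and of the point mass at infinity, where we set $\theta=0$. Then $\cP$ is compact and atomless, and $\theta$ is continuous because $aN\to0$.

On the model, $n$ observations reveal $x$ unless no symbol occurs. In that case the first observation is within $1$ of $x$ in the supremum norm. This gives an estimator with risk at most $2a(1-a^2)^n\le n^{-1/2}$.

Suppose that $S$ extends $\theta$ and that $\sup_Q\Ex_Q\|\hat S_n-S(Q)\|\le Ks_n$ for all large $n$. Let $i$ be large. Since $P_x^l\ge(1-a^2)^lQ_x^l\ge Q_x^l/2$, we have $\Ex_{Q_x}\|\hat S_l-\theta(P_x)\|\le2Ks_l$. Hence
\begin{equation}\label{eq:near}
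\|S(Q_x)-a\,\iota_kx\|\le3Ks_l\le3KaN/i .
\end{equation}
Let $X_0$ be uniform on $\{0,\dots,N\}^k$. Given $X_t$, draw a sample $D_t$ of size $m$ from $Q_{X_t}$. Then draw $X_{t+1}$ from the posterior given $D_t$ under the uniform prior. The pairs $(X_t,D_t)$ and $(X_{t+1},D_t)$ have the same law. Comparing both $S(Q_{X_t})$ and $S(Q_{X_{t+1}})$ with $\hat S_m(D_t)$ and summing over $t$ yields
\[
\Ex\|S(Q_{X_N})-S(Q_{X_0})\|\le2NKs_m\le2KaN/i .
\]
The coordinates of $(X_t)$ are independent copies of one chain on $\{0,\dots,N\}$. It moves from $x<N$ to $x+1$ with probability at least $2^{-m-1}$, because all $m$ observations may equal $x+1$. So we can choose $k$, depending only on $m$ and $N$, such that with probability at least $1/2$ some coordinate moves from $0$ to $N$ in $N$ steps. Then $\Ex\|X_N-X_0\|_\infty\ge N/2$. With \eqref{eq:near} we obtain $aN/2\le8KaN/i$, which is false for $i>16K$.
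\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
The second statement is \eqref{eq:main} with $Q$ equal to the empirical measure of the data. Using \eqref{eq:main} twice gives $\Ex\,\dBL(\fL_n(S;Q_n),\delta_{S(Q)})\le2C_1r_n$. So the distance on the right of \eqref{eq:qr} is at most $4C_1r_n+\|S(P)-S(Q)\|$, which gives qualitative robustness. Under the total variation bound, $P^l\wedge Q^l$ has mass at least $(1-1/l)^l\ge1/4$. Let $D$ be the empirical measure of a point of $\cZ^l$. Integrating $\|S(P)-S(Q)\|\le\|S(P)-S(D)\|+\|S(D)-S(Q)\|$ against $P^l\wedge Q^l$ gives $\|S(P)-S(Q)\|\le8C_1r_l$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:sharp}]
(i) Let $Q(t)=(1-t)P+tQ$ with $0<t<1$, and let $n=\lfloor h^{-2}\rfloor$. The mass of $Q(t)^n\wedge Q(t+h)^n$ stays bounded below as $h\to0$, because this is so for Bernoulli laws. The last argument gives $\|S(Q(t+h))-S(Q(t))\|=o(h)$. So $S$ is constant on the segment.

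(ii) Let $P$ be uniform on $[0,1]$. Choose compact sets $\cP_n$ of uniform distributions on exactly $n$ points with $\Pr(P_n\in\cP_n)\ge1/2$ and $\sup_{\cP_n}\dBL(\cdot,P)\to0$. The model $\{P\}\cup\bigcup_n\cP_n$ is compact. On it $\kappa(Q)=\sum_zQ\{z\}^2$ is continuous, being $1/n$ on $\cP_n$ and $0$ at $P$. Let $\theta=\kappa^{1/4}$ and let $\hat\kappa$ be the proportion of tied pairs among $n\ge2$ observations. On the model the tie indicators are uncorrelated, so $\operatorname{Var}\hat\kappa\le\kappa/\binom n2$. Thus $\Ex|\hat\kappa^{1/4}-\theta|^4\le\Ex|\hat\kappa^{1/2}-\kappa^{1/2}|^2\le1/\binom n2$. On the other hand, every extension $S$ has $S(P_n)-S(P)=n^{-1/4}$ whenever $P_n\in\cP_n$.
\end{proof}

For the rest of this subsection $\cW=H$. Define
\[
\|G\|_*:=\sup_Q\|G(Q)\|+\sup_{n,Q}\sqrt n\,\|G(Q_n)-G(Q)\|_2 .
\]
We collect three standard facts about smooth operators.

First, the influence function $\dot G_Q(z)=\frac d{dt}G((1-t)Q+t\delta_z)|_{t=0}$ of a smooth operator is centred and jointly continuous in $(Q,z)$. The Hoeffding decomposition for bounded kernels of fixed degree and Taylor's formula give
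\begin{equation}\label{eq:smooth}
\sup_Q\|G(Q_n)-G(Q)-Q_n\dot G_Q\|_2=O(1/n).
\end{equation}
In particular $\|G\|_*<\infty$.

Second, smooth operators are $\sqrt n$-stable. Along any convergent sequence of distributions, \eqref{eq:smooth} and Lindeberg's theorem give weak convergence together with convergence of second moments, and $\PM$ is compact. Since $W_2(\fJ_n(G;Q),\fJ_n(\tilde G;Q))\le\|G-\tilde G\|_*$, every $\|\cdot\|_*$-limit of smooth operators is $\sqrt n$-stable as well.

Third, polynomials are dense in $C(\PM)$ by the Stone--Weierstrass theorem. So every continuous operator is a uniform limit of smooth ones. Also, for each open $\mathcal U\supset\cP$ there is a smooth $\chi:\PM\to[0,1]$ which is $1$ near $\cP$ and $0$ outside $\mathcal U$. We call it a cut-off for $\mathcal U$.

We now pass from Proposition \ref{prop:main} to Theorem \ref{thm:stable} by successive corrections, in the way $C^1$ extensions on Banach spaces are derived from Lipschitz extensions \cite{AFK}.

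\begin{lemma}\label{lem:cut}
Let $E$ be a smooth operator whose restriction to $\cP$ is estimable at rate $(a/\sqrt n)$, and let $\|\dot E_P\|_{L_2(P)}\le a$ for $P\in\cP$. Then some smooth operator $\tilde E$ agrees with $E$ near $\cP$ and satisfies $\|\tilde E\|_*\le Ca$.
\end{lemma}

\begin{proof}
Let $\chi$ be a cut-off for the open set $\mathcal U=\{Q:\|\dot E_Q\|_{L_2(Q)}<2a\}$. By \eqref{eq:smooth} there is $n_0$ with $\sqrt n\|E(Q_n)-E(Q)\|_2\le3a$ for $Q\in\mathcal U$ and $n\ge n_0$. Choose $\eta>0$ with $\eta(\sqrt{n_0}+\|\chi\|_*)\le a$. Proposition \ref{prop:main} with large $J$ gives a smooth $G$ with $\|G\|_*\le Ca$ and $\|E-G\|<\eta$ on $\cP$. Let $\pi$ be a smooth $1$-Lipschitz radial map which is the identity on the ball of radius $\eta$ and is bounded by $2\eta$. Put $X=\pi(E-G)$ and $\tilde E=G+\chi X$. Then $\tilde E=E$ near $\cP$. Write
\[
\hat\chi\hat X-\chi X=(\hat\chi-\chi)\hat X+\chi(\hat X-X).
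\]
In quadratic mean, $\sqrt n$ times the first term is at most $2\eta\|\chi\|_*\le2a$. The second term vanishes unless $Q\in\mathcal U$. In that case $\sqrt n$ times it is at most $4\eta\sqrt{n_0}\le4a$ for $n<n_0$, and at most $3a+\|G\|_*$ for $n\ge n_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
\emph{Step 1: $\theta$ and $\psi_P$ depend continuously on $P$.} Under either hypothesis the law of $(Z_1,\dots,Z_n,T_n)$ is weakly continuous in $P\in\cP$. (On a set compact in total variation the two topologies agree.) The law of $T_n$ tends to $\delta_{\theta(P)}$ uniformly, so $\theta$ is continuous.

The variables $n\|P_n\psi_P\|^2$ are uniformly integrable over $n$ and $P$. To see this, split $\psi_P$ into a bounded centred part, whose normalized sums have bounded fourth moments, and a part that is small in $L_2(P)$. For continuous $g:\cZ\to H$, the function $N_g(P)=\|\psi_P-g+Pg\|_{L_2(P)}^2$ is therefore approximated uniformly, for large $K$ and then large $n$, by the continuous functions
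\[
P\mapsto\Ex\min\bigl(K,\ n\|T_n-\theta(P)-P_ng+Pg\|^2\bigr).
\]
So $N_g$ is continuous. At any given $P$ it can be made small by the choice of $g$. A partition of unity on $\cP$ now yields, for each $\eta>0$, a centred and jointly continuous $(P,z)\mapsto\bar\psi_P(z)$ with $\sup_{\cP}\|\psi_P-\bar\psi_P\|_{L_2(P)}\le\eta$.

\emph{Step 2: linearity in quadratic mean.} We construct continuous symmetric $g_n:\cZ^n\to H$ with finite-dimensional range such that
\begin{equation}\label{eq:gn}
\eta_n:=\sup_{P\in\cP}\sqrt n\,\|g_n-\theta(P)-P_n\psi_P\|_2\to0 .
\end{equation}
The parameter $\theta$ is estimable at a rate $(a/\sqrt n)$, by $T_n$ for large $n$ and by $0$ for the others. Theorem \ref{thm:rate} gives $G$ with $\sup_{n,\cP}\sqrt n\|G(P_n)-\theta(P)\|_4<\infty$. Let $\tilde T_n=T_n$ if $\sqrt n\|T_n-G(P_n)\|\le K$, and $\tilde T_n=G(P_n)$ otherwise. On the first event, $n\|\tilde T_n-\theta(P)-P_n\psi_P\|^2$ is uniformly integrable and tends to zero in probability. On the second event it equals $n\|G(P_n)-\theta(P)-P_n\psi_P\|^2$, which is uniformly integrable and does not involve $K$. The second event has probability $O(K^{-2})+o(1)$, uniformly on $\cP$. Letting $K=K_n\to\infty$ slowly gives \eqref{eq:gn} for $\tilde T_n$.

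Now fix $n$ and take $\bar\psi$ with accuracy $1/n$. The map $(P,z_1,\dots,z_n)\mapsto\theta(P)+P_n\bar\psi_P$ is continuous, so its range lies within $1/n$ of a finite-dimensional compact convex set. Project $\tilde T_n$ onto this set, apply Lemma \ref{lem:minimax} with the loss $\|t-\theta(P)-P_n\bar\psi_P\|^2$, and average over permutations. The error in quadratic mean grows by $O(1/n)$, which proves \eqref{eq:gn}.

\emph{Step 3: smooth approximations.} Let $D_m(Q)=\int g_m\,dQ^m$. Define an estimator $\hat D_{m,n}$ as the $U$-statistic with kernel $g_m$ if $n\ge m$, and as $g_n$ if $n<m$. Apply \eqref{eq:gn} and Theorem \ref{thm:hoeffding} to the kernel $g_m-\theta(P)-P_m\psi_P$. For $P\in\cP$ we obtain
\begin{equation}\label{eq:Dm}
\begin{gathered}
\|D_m(P)-\theta(P)\|\le\eta_m/\sqrt m,\qquad\|(\dot D_m)_P-\psi_P\|_{L_2(P)}\le\eta_m,\\
\sqrt n\,\|\hat D_{m,n}-D_m(P)-P_n\psi_P\|_2\le\eta_m+\eta_n .
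\end{gathered}
\end{equation}
Fix $\eta>0$ and choose $m_1<m_2<\cdots$ with $\eta_n\le\eta2^{-i}$ for $n\ge m_i$. Put $E_i=D_{m_{i+1}}-D_{m_i}$. Estimate $E_i(P)$ by $0$ if $n<m_i$, and by $\hat D_{m_{i+1},n}-\hat D_{m_i,n}$ otherwise. The terms $P_n\psi_P$ cancel, so by \eqref{eq:Dm} the error in quadratic mean is at most $4\eta2^{-i}/\sqrt n$ for \emph{every} $n$. On $\cP$, both $\|E_i(P)\|$ and $\|(\dot E_i)_P\|_{L_2(P)}$ are at most $2\eta2^{-i}$. By Chebyshev's inequality and Lemma \ref{lem:cut} there are smooth $\tilde E_i$, equal to $E_i$ near $\cP$, with $\|\tilde E_i\|_*\le C\eta2^{-i}$.

\emph{Step 4: the operator.} If no $S_0$ is prescribed, take $S_0=G$ from Step 2. Let $S_1$ be smooth with $\sup\|S_1-S_0\|\le\eta$, and let $\chi$ be a cut-off for $\{\|D_{m_1}-S_0\|<\eta\}$. Define
\[
S:=\chi D_{m_1}+(1-\chi)S_1+\sum_{i=1}^\infty\tilde E_i .
\]
The series converges in $\|\cdot\|_*$, so $S$ is $\sqrt n$-stable. We have $\sup\|S-S_0\|\le C\eta$, which is at most $\varepsilon$ for small $\eta$. If the series is cut off before the index $k$, the result is a smooth operator which equals $D_{m_k}$ near $\cP$, and so has the same influence function on $\cP$. Hence $S=\theta$ on $\cP$. Moreover, \eqref{eq:smooth} and \eqref{eq:Dm} give
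\[
\limsup_{n\to\infty}\ \sup_{P\in\cP}\sqrt n\,\|S(P_n)-\theta(P)-P_n\psi_P\|_2\le\eta_{m_k}+\sum_{i\ge k}\|\tilde E_i\|_*
\]
for every $k$. The right side tends to zero, which proves the equivalence with $T_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stable}]
As $\cZ$ is compact, $\sup_Q\Ex\,\dBL(Q_n,Q)\to0$ by \cite[Prop.~12]{DGZ}. The map $\Gamma$ is bounded and uniformly continuous, and the convergence $\fJ_n(S;\cdot)\to\Gamma$ is uniform over $\PM$, which contains all empirical measures. Therefore $\sup_Q\Ex\,W_2(\fJ_n(S;Q_n),\Gamma(Q))\to0$. This gives (ii). Since $\dBL\le W_2$, it also shows that $\fL(\fJ_n(S;Q_n))$ converges uniformly to $\delta_{\Gamma(Q)}$, which is continuous in $Q$. This gives (i).

For (iii) consider a sequence of distributions converging to some $Q$ with $\Gamma(Q)\ne\delta_0$. Along it the sampling law tends to $\Gamma(Q)$, and so does the bootstrap law, in probability. Under $\Gamma(Q)$ the norm has a continuous distribution function which is strictly increasing on $[0,\infty)$. Hence $\hat q_n$ converges in probability to its $(1-\alpha)$-quantile, and the coverage tends to $1-\alpha$.
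\end{proof}

\subsection{Proofs of the results in Section \ref{sec:svm}}

\begin{proof}[Proof of Theorem \ref{thm:svm}]
The model $\cP$ is atomless. It is compact, being a continuous image of the product of $\mathcal D$ with the set of laws on $\cX$.

\emph{Proof of part (i).} Each $f_{P_n,\lambda_n}$ is a continuous function of the data. Its law is therefore continuous in $P$, and it converges uniformly to $\delta_{\theta(P)}$. So $\theta$ is continuous and bounded on $\cP_0$. Apply Theorem \ref{thm:rate} and Corollary \ref{cor:rate}.

\emph{Proof of part (iii).} By Theorem \ref{thm:stable} it suffices to show that $S_0(P_n)$ is uniformly asymptotically linear. We write $f_Q=f_{Q,\lambda}$. In this part all order symbols are uniform on $\cP$, and $C$ may depend on $k$ and $\mathcal D$. Put
\[
h_f(x,y)=(\one\{y<f(x)\}-\tau)\Phi(x),\qquad\Psi_Q(f)=2\lambda f+Qh_f .
\]
Then $\Psi_Q(f)$ is a subgradient at $f$ of the regularized risk under $Q$. By strong convexity, $\|f_Q-f\|\le\|\Psi_Q(f)\|/(2\lambda)$, and the regularized risk of $f$ exceeds its minimum by at most $\|\Psi_Q(f)\|^2/(4\lambda)$. For $P\in\cP$ with conditional density $p$, the regularized risk is differentiable, so $\Psi_P(f_P)=0$. Equicontinuity of $\mathcal D$ gives
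\[
\Psi_P(f_P+u)=K_Pu+o(\|u\|),\qquad K_Pu=2\lambda u+\int p(x,f_P(x))\,u(x)\,\Phi(x)\,dP_X(x).
\]
The operator $K_P$ is self-adjoint and at least $2\lambda$. So the functions $\psi_P=-K_P^{-1}(h_{f_P}-Ph_{f_P})$ are uniformly bounded.

We claim that for every $b>0$
\begin{equation}\label{eq:equi}
\sup_{\|u\|\le b}\sqrt n\,\bigl\|(P_n-P)(h_{f_P+u/\sqrt n}-h_{f_P})\bigr\|=o_P(1).
\end{equation}
For fixed $u$ the second moment is $O(n^{-1/2})$, because $p$ is bounded. By the Arzel\`a--Ascoli theorem the ball has a finite $\eta$-net $(u_i)$ in the supremum norm. Replacing $u$ by a nearest $u_i$ changes $h_{f_P+u/\sqrt n}$ only on
\[
B_i=\{(x,y):|y-f_P(x)-u_i(x)/\sqrt n|\le\eta/\sqrt n\}.
\]
Chebyshev's inequality gives $\sqrt n(P_n+P)(B_i)\le C\eta+o_P(1)$. As $\eta$ is arbitrary, \eqref{eq:equi} follows.

Taking $u=\sqrt nP_n\psi_P=O_P(1)$ we obtain $\Psi_{P_n}(f_P+P_n\psi_P)=o_P(n^{-1/2})$. Hence
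\begin{equation}\label{eq:svmlin}
f_{P_n}=f_P+P_n\psi_P+o_P(n^{-1/2}).
\end{equation}
Since $\|\Psi_{P_n}(f_P)\|^2=O_P(1/n)$, the empirical regularized risks of $f_P$ and $f_{P_n}$ differ by $O_P(1/n)$. Therefore
\[
R_\lambda(P_n)-R_\lambda(P)=(P_n-P)L^\star(y,f_P(x))-2\lambda\langle f_P,f_{P_n}-f_P\rangle+O_P(1/n),
\]
and the risk is uniformly asymptotically linear too.

\emph{Proof of part (ii).} Put $w=w_P$ and $v=\int w\,\Phi\,dP_X$. Then $v\ne0$, because $k>0$. Let $Q_n^*$ be the empirical measure of a bootstrap sample from $Q_n$, and put
\[
a_n(Q)=\Ex\min\bigl(1,\sqrt n\,|\langle f_{Q_n^*}-f_{Q_n},v\rangle|\bigr).
\]
This is the expectation of a fixed bounded Lipschitz function of the rescaled bootstrap law. So it suffices to show that $\liminf a_n(P)>0$, while $a_n(Q)\to0$ for some $Q$ arbitrarily close to $P$.

Let $g=K_P^{-1}v$. Conditioning on $X$ shows that $\sigma^2:=\operatorname{Var}_P\langle\psi_P,v\rangle\ge\frac12\int wg^2\,dP_X$. This is positive, since $\int wg\,dP_X=\langle v,K_P^{-1}v\rangle>0$. Condition on the resampled indices and on the observations that they select; this fixes $f_{P_n^*}$. The proportion of omitted observations tends to $\exp(-1)$. By \eqref{eq:svmlin}, they contribute to $\sqrt n\langle f_{P_n},v\rangle$ an independent, asymptotically normal term with variance $\sigma^2\exp(-1)$. Hence $\liminf a_n(P)>0$.

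Let $A$ be the graph of $f_P$ and let $0<\varepsilon<1$. Obtain $Q$ from $P$ as follows. For each $x$, move conditional mass $\varepsilon w(x)$ proportionally from above $f_P(x)$ to the point $f_P(x)$, and the same amount from below. Then $Q\to P$ as $\varepsilon\to0$. The function $\bar h=h_{f_P}+\frac12\one_A\Phi$ satisfies $Q\bar h=Ph_{f_P}=-2\lambda f_P$ and, for $u\in H$,
\[
L(y,f_P(x)+u(x))-L(y,f_P(x))\ge\langle\bar h(x,y),u\rangle+\tfrac12\one_A(x,y)\,|u(x)| .
\]
Let $\hat Q$ be $Q_n$ or $Q_n^*$, and let $u=f_{\hat Q}-f_P$. Comparing the regularized risks of $f_{\hat Q}$ and $f_P$ under $\hat Q$ gives
\[
\lambda\|u\|^2+\tfrac12\hat Q(\one_A|u|)\le\|(\hat Q-Q)\bar h\|\,\|u\| .
\]
For every bounded $H$-valued function $\bar g$ we have $(\hat Q-Q)\bar g=O_P(n^{-1/2})$. Thus $\|u\|=O_P(n^{-1/2})$ and $\hat Q(\one_A|u|)=O_P(1/n)$. It follows that
\[
2\varepsilon\langle u,v\rangle=Q(\one_Au)=\hat Q(\one_Au)-\langle u,(\hat Q-Q)(\one_A\Phi)\rangle=O_P(1/n).
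\]
As this holds for both choices of $\hat Q$, we conclude that $a_n(Q)\to0$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AFK} D. Azagra, R. Fry and L. Keener (2010). Smooth extension of functions on separable Banach spaces. \emph{Math. Ann.} 347, 285--297.
\bibitem{Ball} K. Ball (1992). Markov chains, Riesz transforms and Lipschitz maps. \emph{Geom. Funct. Anal.} 2, 137--172.
\bibitem{BCK} T. Bednarski, B. R. Clarke and W. Kolkiewicz (1991). Statistical expansions and locally uniform Fr\'echet differentiability. \emph{J. Austral. Math. Soc. Ser. A} 50, 88--97.
\bibitem{Beran} R. Beran (1977). Minimum Hellinger distance estimates for parametric models. \emph{Ann. Statist.} 5, 445--463.
\bibitem{Breiman} L. Breiman (1996). Bagging predictors. \emph{Machine Learning} 24, 123--140.
\bibitem{CJ} M. D. Cattaneo and M. Jansson (2020). Average density estimators: efficiency and bootstrap consistency. arXiv:1904.09372.
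\bibitem{CH} A. Christmann and R. Hable (2013). On the consistency of the bootstrap approach for support vector machines and related kernel based methods. arXiv:1301.6944.
\bibitem{CSV} A. Christmann, M. Salibi\'an-Barrera and S. Van Aelst (2011). On the stability of bootstrap estimators. arXiv:1111.1876.
\bibitem{CR} A. Cuevas and J. Romo (1993). On robustness properties of bootstrap approximations. \emph{J. Statist. Plann. Inference} 37, 181--191.
\bibitem{Davies} P. L. Davies (1998). On locally uniformly linearizable high breakdown location and scale functionals. \emph{Ann. Statist.} 26, 1103--1125.
\bibitem{DL} D. L. Donoho and R. C. Liu (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} 16, 552--586.
\bibitem{DGZ} R. M. Dudley, E. Gin\'e and J. Zinn (1991). Uniform and universal Glivenko--Cantelli classes. \emph{J. Theoret. Probab.} 4, 485--510.
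\bibitem{DSW} R. M. Dudley, S. Sidenko and Z. Wang (2009). Differentiability of $t$-functionals of location and scatter. \emph{Ann. Statist.} 37, 939--960.
\bibitem{HC} R. Hable and A. Christmann (2011). On qualitative robustness of support vector machines. \emph{J. Multivariate Anal.} 102, 993--1007.
\bibitem{Hampel} F. R. Hampel (1971). A general qualitative definition of robustness. \emph{Ann. Math. Statist.} 42, 1887--1896.
\bibitem{Hoe48} W. Hoeffding (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\bibitem{Hoe63} W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\bibitem{Lepski} O. V. Lepskii (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
\bibitem{LT} J. Lindenstrauss and L. Tzafriri (1979). \emph{Classical Banach Spaces II: Function Spaces}. Springer.
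\bibitem{MP} B. Maurey and G. Pisier (1976). S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. \emph{Studia Math.} 58, 45--90.
\bibitem{RS} J. P. Romano and A. M. Shaikh (2012). On the uniform asymptotic validity of subsampling and the bootstrap. \emph{Ann. Statist.} 40, 2798--2822.
\bibitem{Strohriegl} K. Strohriegl (2017). Qualitative robustness for bootstrap approximations. arXiv:1702.05933.
\bibitem{Whitney} H. Whitney (1934). Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.} 36, 63--89.
\bibitem{Yatracos} Y. G. Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 768--774.
\end{thebibliography}

\end{document}
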